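# SOLUTION SETS FOR WHICH A VANISHING INERTIAL TERM GUARANTEES CONVERGENCE OF A KRASNOSELSKII-TYPE SUBGRADIENT EXTRAGRADIENT ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kheawborisut and Khuangsatung stated a weak convergence theorem for an inertial subgradient extragradient algorithm under the assumption that $\theta_n\|x_n-x_{n-1}\|$ tends to zero, although their proof needs this term to be summable. We ask for which solution sets $\Gamma$ the weaker assumption suffices, whatever the operators and relaxation parameters, when $0\le\theta_n\le\theta$ for a fixed $\theta\in(0,1)$. Suppose that $\Gamma$ is bounded, has an interior point, or lies in a closed hyperplane; this covers every $\Gamma$ in finite dimensions. Then the assumption suffices if and only if $\Gamma$ has an interior point or is an affine subspace of finite codimension, and in these cases the convergence is strong. If $\Gamma$ contains a ball of radius $R$, the inertial term need only have upper limit below $2R(1-\theta)/(1+\theta)$, and this constant is optimal. The positive cone of $\ell^2$ shows that the restriction on $\Gamma$ cannot be dropped from the characterization.

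**2020 Mathematics Subject Classification:** 47H09, 47J25, 47J26.

**Keywords:** Subgradient extragradient algorithm, inertia, asymptotic regularity, solution set.

## 1. Introduction

Let $H$ be a real Hilbert space with closed unit ball $\mathbb B$, and let $C\subset H$ be nonempty, closed and convex, with metric projection $P_C$. We write $F(T)$ for the fixed point set of a mapping $T$, and $VI(C,A)$ for the set of points $x\in C$ such that

$$\langle Ax,y-x\rangle\ge0,\quad\forall y\in C. \tag{1.1}$$

Censor et al. [12] introduced the subgradient extragradient algorithm for (1.1). Thong and Hieu [21] combined it with inertia, a linesearch and a fixed point step. In 2024, Kheawborisut and Khuangsatung [16] joined this method to the inexact Krasnoselskii–Mann iteration of Kanzow and Shehu [15] in order to find a point of

$$\Gamma=\bigcap_{i=1}^N VI(C,A_i)\cap F(T)\ne\emptyset. \tag{1.2}$$

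Here $T:H\to H$ is nonexpansive and the $A_i:H\to H$ are $\eta$-inverse strongly monotone. Put $A=\sum_i a_iA_i$, where $a_i>0$ and $\sum_i a_i=1$.

**Algorithm 1** ([16]). Given $x_0,x_1\in H$, $\gamma>0$ and $l,\mu\in(0,1)$, compute

$$\begin{cases}
w_n=x_n+\theta_n(x_n-x_{n-1}),\\
y_n=P_C(w_n-\tau_nAw_n),\\
Q_n=\{z\in H:\langle w_n-\tau_nAw_n-y_n,\,y_n-z\rangle\ge0\},\\
z_n=P_{Q_n}(w_n-\tau_nAy_n),\\
x_{n+1}=\alpha_nw_n+\beta_nTz_n+r_n,
\end{cases}$$

where $\tau_n$ is the largest $\tau\in\{\gamma,\gamma l,\gamma l^2,\dots\}$ with $\tau\sum_i a_i\|A_iw_n-A_iy_n\|\le\mu\|w_n-y_n\|$.

The parameters satisfy $\alpha_n,\beta_n\ge0$ and $\alpha_n+\beta_n\le1$. Theorem 3.3 of [16] asserts weak convergence to a point of $\Gamma$ under the following conditions:

(i) $0<c\le\beta_n\le d<1$;

(ii) $\theta_n\|x_n-x_{n-1}\|\to0$;

(iii) $\sum_n(1-\alpha_n-\beta_n)<\infty$;

(iv) $\sum_n\|r_n\|<\infty$.

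Condition (ii) is unusually weak. Following Alvarez and Attouch [1], convergence theorems for inertial fixed point iterations with bounded parameters normally use one of two hypotheses. The first is $\sum_n\theta_n\|x_n-x_{n-1}\|^2<\infty$ with $\sup_n\theta_n<1$, as in Maingé [17]. The second is an inequality linking inertia and relaxation [5, 11, 18], which for constant parameters reads $\beta(1-\theta+2\theta^2)<(1-\theta)^2$.

The proof in [16] does not establish that (ii) is enough. The lemma applied after formula (3.11) there requires the inertial terms to be summable. With no bound on $\theta_n$, the statement already fails on the real line (Example 5.2).

We therefore assume $\theta_n\le\theta<1$. For a constant positive inertial parameter, (ii) then says that the sequence is asymptotically regular. Without inertia, asymptotic regularity gives weak convergence for every nonexpansive mapping with a fixed point, by Opial's theorem [20]. With inertia, the outcome turns out to depend on the shape of $\Gamma$.

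**Question.** For which sets $\Gamma$ does (ii) guarantee convergence of Algorithm 1, whatever the operators that produce $\Gamma$?

We answer this for every $\Gamma$ that is bounded, has an interior point, or lies in a closed hyperplane. Among these, the answer consists of the sets with an interior point and the affine subspaces of finite codimension (Theorem 3.7). In the plane, for instance, convergence can fail exactly when $\Gamma$ is a nondegenerate segment or a half-line.

The positive results need neither summability of the inertial term nor a link between $\theta_n$ and $\beta_n$. For sets with an interior point we also find the optimal level, in terms of the radius of an inscribed ball, below which the inertial term is harmless. We do not classify the unbounded sets with empty interior and dense affine hull, but we show that both outcomes occur among them.

To our knowledge, this question has not been studied before. The closest positive results are Moreau's theorem on fixed point sets with an interior point [19], its refinements for Fejér-type sequences [2, 8], and its analogue for inertial gradient dynamics [6]. The sequences considered here need not be Fejér or quasi-Fejér monotone. The recent example in [9] concerns weak versus strong convergence of an inertial method, whereas in our examples weak convergence itself fails.

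We borrow three ideas. The auxiliary points in Lemma 3.2 come from Attouch and Cabot [4]. Prescribing a mapping along an orbit and then extending it is the method of Genel and Lindenstrauss [13]. The mechanism of Proposition 3.5, in which oscillation across a solution set drives motion along it, is known for gradient descent at the edge of stability [3].

Section 2 collects the tools, and Section 3 proves the main results. Section 4 treats a system of variational inequalities, and Section 5 gives examples.

## 2. Preliminaries

Recall that $A$ is *$\eta$-inverse strongly monotone* if $\langle Ax-Ay,x-y\rangle\ge\eta\|Ax-Ay\|^2$ for all $x,y$. In that case $I-\tau A$ is nonexpansive for $0<\tau\le2\eta$. If $T$ is nonexpansive, then $F(T)$ is closed and convex, and $I-T$ is $\frac12$-inverse strongly monotone; see [7].

**Lemma 2.1.** *For $x,g\in H$, the function $\tau\mapsto\|x-P_C(x-\tau g)\|$ is nondecreasing on $(0,\infty)$.*

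*Proof.* Let $\tau<\tau'$, and let $b,b'$ be the corresponding vectors. The two projection inequalities give $\langle\tau'b-\tau b',b-b'\rangle\le0$. Hence $(\tau'\|b\|-\tau\|b'\|)(\|b\|-\|b'\|)\le0$, which excludes $\|b\|>\|b'\|$. □

**Lemma 2.2** ([16, Remark 2.8, Lemmas 3.1 and 3.2]). *Under (1.2), we have $VI(C,A)=\bigcap_iVI(C,A_i)$ and $\tau_n\ge\min\{\gamma,\mu l\eta\}$. Moreover, for $p\in\Gamma$,*

$$\|z_n-p\|^2\le\|w_n-p\|^2-(1-\mu)\big(\|w_n-y_n\|^2+\|z_n-y_n\|^2\big).$$

**Lemma 2.3** (Kirszbraun–Valentine [22]). *A nonexpansive mapping from a subset of a Hilbert space into a Hilbert space has a nonexpansive extension to the whole space.*

**Lemma 2.4** ([7, Lemma 5.31]). *Let nonnegative sequences satisfy $\Phi_{n+1}\le(1+\sigma_n)\Phi_n-b_n+\sigma_n'$ for all large $n$, with $\{\sigma_n\}$ and $\{\sigma'_n\}$ summable. Then $\{\Phi_n\}$ converges and $\sum_n b_n<\infty$.*

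**Lemma 2.5** ([10, Lemma 2.3]). *Let $f$ be convex with $(1/\beta)$-Lipschitz gradient, and let $s^+=s-\beta\nabla f(s)$. Then, for every $q$,*

$$2\beta f(s^+)+\|s^+-q\|^2\le2\beta f(q)+\|s-q\|^2 .$$

**Lemma 2.6.** *Let $\Gamma\ni0$ be bounded, closed and convex, with empty interior, and contained in no closed hyperplane. Then there is an orthonormal sequence $\{e_n\}$ such that $\langle e_n,p\rangle\ge-1/n$ for all $p\in\Gamma$ and all $n$.*

*Proof.* Put $\sigma(u)=\sup_{p\in\Gamma}\langle u,p\rangle$, and let $\Gamma\subset M\mathbb B$. By induction, it suffices to find a unit vector $u\perp E$ with $\sigma(u)$ arbitrarily small, for a given finite-dimensional subspace $E$.

Fix $\epsilon\in(0,1/4)$. The span of $\Gamma$ is dense, so there are $p_0=0,p_1,\dots,p_j\in\Gamma$ whose span is within $\epsilon$ of every unit vector of $E$. Their average $\bar p$ is the limit of points $q_k\notin\Gamma$. The unit vectors $u_k$ in the directions $q_k-P_\Gamma q_k$ satisfy

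$$\sigma(u_k)-\langle u_k,\bar p\rangle=\langle u_k,P_\Gamma q_k-\bar p\rangle\to0 .$$

The left side is the average of the nonnegative numbers $\sigma(u_k)-\langle u_k,p_i\rangle$. Thus $\sigma(u_k)\to0$ and $\langle u_k,p_i\rangle\to0$ for each $i$.

For large $k$ we get $\sigma(u_k)\le\epsilon$ and $\|P_Eu_k\|\le2\epsilon$. Normalizing $u_k-P_Eu_k$ gives a unit vector $u\perp E$ with $\sigma(u)\le2\epsilon(1+2M)$. □

## 3. Main result

Fix $\theta\in(0,1)$ and put $\bar t=1/(1-\theta)$. A *run over $\Gamma$* is a sequence generated by Algorithm 1, for some data with solution set $\Gamma$, such that (i), (iii), (iv) hold and $0\le\theta_n\le\theta$. The constants $c,d$ may depend on the run, and condition (ii) is not part of the definition.

For a run, put

$$\varepsilon_n=\theta_n\|x_n-x_{n-1}\|,\qquad \delta_n=1-\alpha_n-\beta_n,\qquad v_n=\beta_n(w_n-Tz_n),\qquad g_n=r_n-\delta_nw_n .$$

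Then

$$x_{n+1}=w_n-v_n+g_n. \tag{3.1}$$

We also use the affine functions

$$h_n(p)=\|w_n-p\|^2-\|w_n-v_n-p\|^2=2\langle v_n,w_n-p\rangle-\|v_n\|^2. \tag{3.2}$$

**Lemma 3.1.** *For each run over $\Gamma$ there are $\kappa>0$ and a nonexpansive mapping $U$ with $F(U)=\Gamma$ such that*

$$h_n(p)\ge\kappa\big(\|v_n\|^2+\|w_n-Uw_n\|^2\big),\quad\forall p\in\Gamma,\ n\ge1 .$$

*Proof.* Since $w_n-v_n=(1-\beta_n)w_n+\beta_nTz_n$, Lemma 2.2 gives

$$h_n(p)\ge c(1-\mu)\big(\|w_n-y_n\|^2+\|z_n-y_n\|^2\big)+c(1-d)\|w_n-Tz_n\|^2 .$$

Let $\tau=\min\{\gamma,\mu l\eta\}$ and $U=\frac12\big(T+P_C(I-\tau A)\big)$. This is the average of two nonexpansive mappings whose common fixed point set is $\Gamma\ne\emptyset$, so $F(U)=\Gamma$.

By Lemma 2.1, $\|w_n-P_C(I-\tau A)w_n\|\le\|w_n-y_n\|$. We also have $\|v_n\|\le\|w_n-Tz_n\|$ and

$$\|w_n-Tw_n\|\le\|w_n-Tz_n\|+\|z_n-y_n\|+\|y_n-w_n\| .$$

These estimates prove the claim. □

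The next lemma bounds the effect of inertia by a term that is linear in $\|v_n\|$. Define

$$t_n=1+\theta_{n+1}+\theta_{n+1}\theta_{n+2}+\cdots\in[1,\bar t],\qquad \hat x_n=x_n+t_n(w_n-x_n),$$

$$\Phi_n(p)=1+\|\hat x_n-p\|^2,\qquad \omega_n=\frac{\varepsilon_{n+1}+\theta\varepsilon_n}{1-\theta}.$$

**Lemma 3.2.** *Every run satisfies*

$$\hat x_{n+1}-\hat x_n=t_n(x_{n+1}-w_n). \tag{3.3}$$

*If $\{\varepsilon_n\}$ is bounded and $\Gamma_0\subset\Gamma$ is bounded, then there is a nonnegative summable sequence $\{\sigma_n\}$ such that*

$$\Phi_{n+1}(p)\le(1+\sigma_n)\Phi_n(p)-t_n\big(h_n(p)-\omega_n\|v_n\|\big),\quad\forall p\in\Gamma_0 . \tag{3.4}$$

*Proof.* From $t_n=1+\theta_{n+1}t_{n+1}$ we get $\hat x_{n+1}=x_n+t_n(x_{n+1}-x_n)$, which gives (3.3). Moreover,

$$\|\hat x_{n+1}-x_{n+1}\|+\|\hat x_n-w_n\|\le\bar t\varepsilon_{n+1}+(\bar t-1)\varepsilon_n=\omega_n .$$

Therefore

$$\begin{aligned}
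\Phi_{n+1}(p)-\Phi_n(p)&=t_n\langle x_{n+1}-w_n,\ \hat x_{n+1}+\hat x_n-2p\rangle\\
&\le t_n\big(\|x_{n+1}-p\|^2-\|w_n-p\|^2+\omega_n\|x_{n+1}-w_n\|\big)\\
&\le t_n\big(-h_n(p)+\omega_n\|v_n\|\big)+\bar t\,\|g_n\|\big(2\|w_n-p\|+\|g_n\|+\omega_n\big).
\end{aligned}$$

The last step uses (3.1) and $h_n(p)\ge0$.

There is a constant $M$, independent of $n$ and of $p\in\Gamma_0$, such that $\omega_n\le M$, $\|w_n-p\|\le M\Phi_n(p)^{1/2}$ and $\|g_n\|\le M(\|r_n\|+\delta_n)\Phi_n(p)^{1/2}$. Now (iii) and (iv) yield (3.4). □

**Theorem 3.3.** *Let $\Gamma$ contain a closed ball of radius $R>0$. If a run over $\Gamma$ satisfies*

$$\limsup_{n\to\infty}\theta_n\|x_n-x_{n-1}\|<2R\,\frac{1-\theta}{1+\theta}, \tag{3.5}$$

*then $\sum_n\|x_{n+1}-x_n\|<\infty$ and $\{x_n\}$ converges strongly to a point of $\Gamma$.*

*Proof.* Let $p$ be the center of the ball. Since $h_n\ge0$ on the ball, (3.2) gives $h_n(p)\ge2R\|v_n\|$. By (3.5), $\limsup_n\omega_n<2R$. Hence there is $q<1$ such that $\omega_n\|v_n\|\le q\,h_n(p)$ for large $n$.

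By (3.4) and Lemma 2.4, $\{\hat x_n\}$ is bounded and $\sum_nh_n(p)<\infty$. It follows that $\sum_n\|v_n\|$ and $\sum_n\|g_n\|$ are finite. Summing

$$\|x_{n+1}-x_n\|\le\theta\|x_n-x_{n-1}\|+\|v_n\|+\|g_n\|$$

shows that $\{x_n\}$ has finite length. Thus $x_n$ and $w_n$ converge to the same point $z$. Lemma 3.1 gives $w_n-Uw_n\to0$, so $z\in\Gamma$. □

**Theorem 3.4.** *Let $\Gamma$ be a closed affine subspace of finite codimension. Every run over $\Gamma$ satisfying (ii) converges strongly to a point of $\Gamma$.*

*Proof.* Write $\Gamma=p_0+V$ with $V$ a subspace. By Theorem 3.3 we may assume $V\ne H$.

First, we show that $p_n=P_\Gamma\hat x_n$ converges. An affine function that is nonnegative on $\Gamma$ is constant there, so $v_n\perp V$ by (3.2). Thus (3.3) gives

$$P_V\hat x_{n+1}-P_V\hat x_n=t_n(P_Vr_n-\delta_nP_Vw_n).$$

Since $w_n-\hat x_n\to0$, Lemma 2.4 shows that $\{P_V\hat x_n\}$ is bounded. Its increments are then summable, and so $p_n\to z\in\Gamma$.

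Next, put $G=I-U$ and fix $\epsilon>0$. We claim that

$$m:=\inf\{\|Gw\|:\operatorname{dist}(w,\Gamma)\ge\epsilon\}>0 .$$

Since $\langle Gw,w-p\rangle\ge0$ for all $p\in\Gamma$, the range of $G$ is orthogonal to $V$. Inverse strong monotonicity then gives $G(w+v)=Gw$ for $v\in V$. So it suffices to consider $w=p_0+\rho e$, where $\rho\ge\epsilon$ and $e\in V^\perp$ is a unit vector. For such $w$,

$$\|Gw\|\ge\langle Gw,e\rangle\ge\langle G(p_0+\epsilon e),e\rangle\ge\frac{\|G(p_0+\epsilon e)\|^2}{2\epsilon}.$$

The last expression has a positive minimum on the compact unit sphere of $V^\perp$. This proves the claim.

Finally, put $Y_n=1+\operatorname{dist}(\hat x_n,\Gamma)^2$. Apply (3.4) with $\Gamma_0=\{p_k:k\ge1\}$ and $p=p_n$. By Lemma 3.1,

$$Y_{n+1}\le(1+\sigma_n)Y_n-\kappa\|Gw_n\|^2+\frac{\bar t\,\omega_n^2}{4\kappa}.$$

Let $Z_n=Y_n\prod_{j\ge n}(1+\sigma_j)$, and recall that $\omega_n\to0$. For large $n$ there are two cases.

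- If $\operatorname{dist}(\hat x_n,\Gamma)\ge2\epsilon$, then $\|Gw_n\|\ge m$ and $Z_{n+1}\le Z_n-\kappa m^2/2$.
- Otherwise, $Z_{n+1}\le1+4\epsilon^2+o(1)$.

The second case must occur infinitely often, and $Z_n$ decreases between its occurrences. Hence $\limsup_nZ_n\le1+4\epsilon^2$. As $\epsilon$ is arbitrary, $\hat x_n\to z$, and so $x_n\to z$. □

We turn to the counterexamples. They all use $C=H$, $A_i=0$, $r_n=0$, $\beta_n=\beta$ and $\alpha_n=1-\beta$. Then $z_n=w_n$, $\Gamma=F(T)$, and Algorithm 1 becomes

$$w_n=x_n+\theta_n(x_n-x_{n-1}),\qquad x_{n+1}=(1-\beta)w_n+\beta Tw_n. \tag{3.6}$$

This iteration commutes with translations. In the next two propositions, $\beta$ is any number with

$$\frac{1+\theta}{1+2\theta}<\beta<1. \tag{3.7}$$

**Proposition 3.5.** *Let $\Gamma$ be a nonempty closed convex set that lies in a closed hyperplane and is not affine. There is a run (3.6) over $\Gamma$ such that $x_{n+1}-x_n\to0$ and $\operatorname{dist}(x_n,\Gamma)\to0$, but $\{x_n\}$ does not converge weakly.*

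*Proof.* After a translation, $H=H_0\times\mathbb R$ and $\Gamma\subset H_0$. Write $P$ for the projection of $H_0$ onto $\Gamma$. The last coordinate will oscillate, and its amplitude will select the direction in which the first coordinate moves.

*Step 1: the targets.* Choose a point $q\notin\Gamma$ in the closed affine hull of $\Gamma$, and let $u$ be the unit vector in the direction $Pq-q$. On $\Gamma$ we have $\langle u,\cdot\rangle\ge\langle u,Pq\rangle>\langle u,q\rangle$. Hence $\langle u,\cdot\rangle$ is bounded below and nonconstant on $\Gamma$.

If it is unbounded above, put $u_k=u$ and choose $p_k\in\Gamma$ with $\langle u,p_k\rangle\to\infty$. Otherwise, choose $p^\pm\in\Gamma$ with $\langle u,p^-\rangle<\langle u,p^+\rangle$. In that case put $(u_k,p_k)=(u,p^+)$ for even $k$ and $(u_k,p_k)=(-u,p^-)$ for odd $k$.

Set

$$\psi_k(s)=\max\{\langle u_k,p_k-s\rangle,0\},\qquad M_k=1+\sup_{p\in\Gamma}\langle u_k,p_k-p\rangle\in[1,\infty).$$

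In either case, no weakly convergent sequence $\{q_k\}$ satisfies $\psi_k(q_k)\to0$.

*Step 2: the mapping.* Put $\nu=1/(1+2\theta)$ and $\lambda=(1+\nu)/\beta-1$. By (3.7), $0<\lambda<1$. For $k\ge1$ let

$$m_k=\nu^{2k}\min\Big\{1-\beta,\ \frac{(1-\lambda^2)(1-\nu)^2}{8}\Big\},\qquad \pi_k=\frac{m_k}{M_k^2},$$

$$f_k=\tfrac12\operatorname{dist}(\cdot,\Gamma)^2+\tfrac12\pi_k\psi_k^2,\qquad T_k=I-\nabla f_k=P+\pi_k\psi_k(\cdot)\,u_k .$$

The convex function $f_k$ vanishes at $p_k$, and its gradient has Lipschitz constant $1+\pi_k\le1/\beta$. The mapping $T_k$ is nonexpansive, being the average of the nonexpansive mappings $2P-I$ and $I+2\pi_k\psi_k(\cdot)u_k$. Put $T_\infty=P$ and $m_\infty=0$.

Let $\mathcal N=\{s\in H_0:\operatorname{dist}(s,\Gamma)\le1\}$. For $s,s'\in\mathcal N$ we have $\psi_k(s)\le M_k$. If $\psi_k(s)>0$, then $\langle u_k,Ps\rangle\le\langle u_k,p_k\rangle+1$, and so $\langle u_k,Ps-Ps'\rangle\le M_k$. Expanding the square, we obtain for $k<j\le\infty$

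$$\|T_ks-T_js'\|^2\le\|s-s'\|^2+2m_k+2m_j+(m_k+m_j)^2\le\|s-s'\|^2+8m_k. \tag{3.8}$$

For $s\in\mathcal N$, define $\Psi(s,\pm\nu^k)=T_ks$ and $\Psi(s,0)=Ps$. The numbers $\pm\nu^k$ are at distance at least $(1-\nu)\nu^k$ from $0$ and from $\pm\nu^j$ when $j>k$. Hence (3.8) gives, on the domain of $\Psi$,

$$\|\Psi(s,\zeta)-\Psi(s',\zeta')\|^2\le\|s-s'\|^2+(1-\lambda^2)|\zeta-\zeta'|^2 .$$

The right side is the square of a Hilbert norm. By Lemma 2.3, $\Psi$ extends to a mapping $H\to H_0$ satisfying the same inequality. Therefore

$$T(s,\zeta)=\big(\Psi(s,\zeta),-\lambda\zeta\big)$$

is nonexpansive. Its fixed point set is convex, lies in $H_0$, and meets $\mathcal N$ exactly in $\Gamma$. Thus $F(T)=\Gamma$.

*Step 3: the oscillation.* We shall choose integers $1=n_1<n_2<\cdots$, and we call the steps $n_k\le n<n_{k+1}$ *stage $k$*. Put $b_n=\nu^k$ during stage $k$, and $b_{-1}=b_0=\nu$. Define

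$$\theta_n=\frac{b_n-\nu b_{n-1}}{\nu(b_{n-1}+b_{n-2})},\qquad \zeta_n=(-1)^n\nu b_{n-1}.$$

Since $\nu b_{n-1}\le b_n\le b_{n-1}\le b_{n-2}$, we have $0\le\theta_n\le(1-\nu)/(2\nu)=\theta$. Also $\theta_{n_k}=0$ for $k\ge2$, and $\theta_n=\theta$ from the third step of each stage onward.

We have $\zeta_n+\theta_n(\zeta_n-\zeta_{n-1})=(-1)^nb_n$ and $1-\beta-\beta\lambda=-\nu$. So $\{\zeta_n\}$ satisfies the last coordinate of (3.6).

*Step 4: the drift.* Take $s_0=s_1\in\Gamma$. During stage $k$, define

$$\tilde s_n=s_n+\theta_n(s_n-s_{n-1}),\qquad s_{n+1}=\tilde s_n-\beta\nabla f_k(\tilde s_n).$$

Note that $\tilde s_{n_k}=s_{n_k}$. Assume inductively that $\operatorname{dist}(s_{n_k},\Gamma)^2\le m_k$. Then $f_k(s_{n_k})\le m_k$. Lemma 2.5 with $q=s_n$ gives

$$2\beta f_k(s_{n+1})+\|s_{n+1}-s_n\|^2\le2\beta f_k(s_n)+\|\tilde s_n-s_n\|^2. \tag{3.9}$$

Consequently, throughout the stage,

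$$\operatorname{dist}(s_{n+1},\Gamma)^2\le2m_k,\qquad\|s_{n+1}-s_n\|^2\le2m_k. \tag{3.10}$$

Since $m_k\le1/8$, it follows that $\tilde s_n\in\mathcal N$. Hence $x_n=(s_n,\zeta_n)$ satisfies (3.6).

Suppose that stage $k$ were continued forever. Then (3.9) and $\theta<1$ would give $\sum_n\|s_{n+1}-s_n\|^2<\infty$. Put $\phi_n=\|s_n-p_k\|^2$. For $n\ge n_k+2$, Lemma 2.5 with $q=p_k$ gives

$$2\beta f_k(s_{n+1})+\phi_{n+1}-\theta\phi_n\le\phi_n-\theta\phi_{n-1}+2\|s_n-s_{n-1}\|^2 .$$

Summing shows that $\phi_{n+1}-\theta\phi_n$ is bounded above. So $\{\phi_n\}$ is bounded, and the same sum shows that $\sum_nf_k(s_n)<\infty$.

We may therefore end the stage at an index $n_{k+1}>n_k$ with

$$\operatorname{dist}(s_{n_{k+1}},\Gamma)^2\le m_{k+1},\qquad\psi_k(s_{n_{k+1}})\le1/k .$$

This completes the induction. By (3.10) and $\zeta_n\to0$, both $x_{n+1}-x_n$ and $\operatorname{dist}(x_n,\Gamma)$ tend to zero. By Step 1, $\{x_n\}$ does not converge weakly. □

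The second construction needs no hyperplane, because it uses a new direction at every step.

**Proposition 3.6.** *Let $\Gamma\ni0$ be bounded, closed and convex. Suppose that an orthonormal sequence $\{e_n\}$ satisfies $\langle e_n,p\rangle\ge-1/n$ for all $p\in\Gamma$ and all $n$. For every $\rho$ with $(1-\theta)/(2\beta)<\rho<1/2$, there is a run (3.6) over $\Gamma$ such that*

$$\|x_{n+1}-x_n\|=O(n^{-\rho}),\qquad\|x_n\|\to\infty .$$

*Proof.* Condition (3.7) implies $\beta(1+\theta)>1$. In particular $\beta>1-\theta$, so such numbers $\rho$ exist.

*Step 1: the sequence.* Put

$$X_n=\sum_{j<n}(1-\theta^{n-j})e_j,\qquad W_n=(1+\theta)X_n-\theta X_{n-1}=\sum_{j<n}(1-\theta^{n-j+1})e_j .$$

Then $X_{n+1}=W_n+(1-\theta)e_n$. For $n\ge2$ define

$$x_n=n^{-\rho}X_n,\qquad\Omega_n=(1+\theta)n^\rho-\theta(n-1)^\rho,\qquad\theta_n=\frac{\theta(n-1)^\rho}{\Omega_n}\in[0,\theta].$$

We have $\|x_n\|\sim n^{1/2-\rho}$. Since $\|X_{n+1}-X_n\|\le1$, we also have $\|x_{n+1}-x_n\|=O(n^{-\rho})$.

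Substitution gives $w_n=W_n/\Omega_n$ and

$$v_n:=w_n-x_{n+1}=\lambda_nw_n-b_ne_n,$$

where

$$\lambda_n=1-\frac{\Omega_n}{(n+1)^\rho}\sim\frac{(1-\theta)\rho}{n},\qquad b_n=\frac{1-\theta}{(n+1)^\rho}.$$

Thus (3.6) holds at step $n$ if $Tw_n=w_n':=w_n-v_n/\beta$.

*Step 2: strict nonexpansiveness of these values.* We claim that there are $\varsigma>0$ and $n_0$ such that, for $n>m\ge n_0$ and $p\in\Gamma$,

$$\|w_n'-w_m'\|^2\le\|w_n-w_m\|^2-\varsigma m^{-2\rho},\qquad\|w_m'-p\|^2\le\|w_m-p\|^2-\varsigma m^{-2\rho}. \tag{3.11}$$

All estimates below hold as $m\to\infty$, uniformly in $n>m$ and $p\in\Gamma$. Put $q=(m/n)^\rho$ and $K_m=(1-\theta)m^{-2\rho}$. We have

$$\|W_m\|^2=m+O(1),\qquad\langle W_n,W_m\rangle=m+O(1),\qquad\langle e_m,W_n\rangle\ge1-\theta^2,\qquad m/n\le q^2 .$$

Since $e_n\perp w_n,w_m$ and $e_m\perp w_m$, it follows that

$$\begin{aligned}
\langle v_n-v_m,w_n-w_m\rangle&=\lambda_n\langle w_n,w_n-w_m\rangle+\lambda_m\langle w_m,w_m-w_n\rangle+b_m\langle e_m,w_n\rangle\\
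&\ge K_m\big[\rho(q^2-q^3)+\rho(1-q)+(1-\theta^2)q-o(1)\big].
\end{aligned}$$

Because $\lambda_n\|w_n\|=O(n^{-\rho-1/2})$, we also have

$$\|v_n-v_m\|^2=K_m\big[(1-\theta)(1+q^2)+o(1)\big].$$

Let $\chi=\min\{2\beta\rho,\ \beta(1-\theta^2)\}-(1-\theta)$, which is positive. Using $2q\ge q(1+q^2)$, we obtain

$$\begin{aligned}
&2\beta\langle v_n-v_m,w_n-w_m\rangle-\|v_n-v_m\|^2\\
&\qquad\ge K_m\Big[(1+q^2)\big(2\beta\rho(1-q)+\beta(1-\theta^2)q-(1-\theta)\big)-o(1)\Big]\ge K_m\big(\chi-o(1)\big).
\end{aligned}$$

The left side equals $\beta^2(\|w_n-w_m\|^2-\|w_n'-w_m'\|^2)$. This proves the first inequality in (3.11).

For the second, the boundedness of $\Gamma$ and $\rho<1/2$ give

$$\langle v_m,p\rangle\le\lambda_m\|w_m\|\|p\|+b_m/m=o(m^{-2\rho}).$$

Hence $2\beta\langle v_m,w_m-p\rangle-\|v_m\|^2\ge K_m\big(2\beta\rho-(1-\theta)-o(1)\big)$, as required.

*Step 3: an extension with no extra fixed points.* Let $E_k$ be the closed span of $\{e_j:j>k\}$, and put

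$$D_k=\Gamma+E_k+k^{-1}\mathbb B,\qquad B_k=I-P_{D_k}.$$

Each $D_k$ is closed and convex, since $\Gamma+k^{-1}\mathbb B$ is weakly compact. Moreover $\bigcap_kD_k=\Gamma$, since a bounded sequence whose $k$th term lies in $E_k$ is weakly null.

The nonexpansive mapping $B_k$ is invariant under translations by $E_k$ and takes values in $E_k^\perp$. Also $\|P_{E_k^\perp}w_n\|\le\sqrt k\,n^{-\rho}$. Therefore

$$\langle B_kw_n-B_kw_m,w_n-w_m\rangle\le4k\,m^{-2\rho}\qquad(n>m),$$

and $B_kw_m=0$ for all but finitely many $m$. Since $\Gamma$ is bounded, there are constants $M_k\ge4k$ such that also

$$\langle B_kw_m,w_m-p\rangle\le M_km^{-2\rho}\qquad(m\ge n_0,\ p\in\Gamma).$$

Choose $c_k>0$ with $\sum_kc_k\le1$ and $2\sum_kc_kM_k\le\varsigma$, and put $\Pi=I-\sum_kc_kB_k$. As a convex combination of $I$ and projections, $\Pi$ is nonexpansive, and it fixes $\Gamma$. By (3.11) and the choice of $c_k$,

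$$\|w_n'-w_m'\|\le\|\Pi w_n-\Pi w_m\|,\qquad\|w_m'-p\|\le\|\Pi w_m-p\| .$$

Lemma 2.3 now gives a nonexpansive $S:H\to H$ that fixes $\Gamma$ and maps $\Pi w_n$ to $w_n'$ for $n\ge n_0$.

Put $T=S\Pi$. Then $\Gamma\subset F(T)$. Since $0\in\Gamma$,

$$\|Tx\|^2\le\|\Pi x\|^2\le\|x\|^2-\sum_kc_k\|B_kx\|^2 ,$$

so $F(T)\subset\bigcap_kD_k=\Gamma$. Starting from $x_{n_0-1},x_{n_0}$ and shifting the index gives the required run. □

We can now answer the question.

**Theorem 3.7.** *Let $\theta\in(0,1)$, and let $\Gamma\subset H$ be nonempty, closed and convex. Assume that $\Gamma$ is bounded, has an interior point, or lies in a closed hyperplane. The following statements are equivalent:*

(a) *every run over $\Gamma$ satisfying (ii) converges weakly;*

(b) *every run over $\Gamma$ satisfying (ii) converges strongly to a point of $\Gamma$;*

(c) *$\Gamma$ has an interior point or is an affine subspace of finite codimension.*

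*If (c) fails, then for every $\beta$ in the range (3.7) there is a run (3.6) over $\Gamma$ that satisfies $x_{n+1}-x_n\to0$ and does not converge weakly.*

*Proof.* Theorems 3.3 and 3.4 show that (c) implies (b), and (b) clearly implies (a). Suppose that (c) fails, and translate so that $0\in\Gamma$. There are three cases.

If $\Gamma$ is a subspace, then $\Gamma^\perp$ is infinite-dimensional. Apply Proposition 3.6 in $\Gamma^\perp$ to the set $\{0\}$, with any orthonormal sequence, and call the resulting mapping $T_0$. The same unbounded sequence is a run for $T=P_\Gamma+T_0P_{\Gamma^\perp}$, and $F(T)=\Gamma$.

If $\Gamma$ is not affine and lies in a closed hyperplane, apply Proposition 3.5.

In the remaining case, $\Gamma$ is bounded, has empty interior, and lies in no closed hyperplane. Lemma 2.6 and Proposition 3.6 give an unbounded run. □

The hypothesis of Theorem 3.7 holds whenever $\Gamma$ has an interior point relative to its closed affine hull, and hence for every $\Gamma$ in finite dimensions. The next result, applied to the positive cone of $\ell^2$, shows that it cannot be dropped. For a cone $\Gamma$, write $\Gamma^\circ=\{v:\langle v,p\rangle\le0\ \ \forall p\in\Gamma\}$.

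**Theorem 3.8.** *Let $\Gamma$ be a closed convex cone such that $\langle v,v'\rangle\ge0$ for all $v,v'\in\Gamma^\circ$. Then every run over $\Gamma$ converges strongly to a point of $\Gamma$. Condition (ii) need not be assumed.*

*Proof.* Since $h_n\ge0$ on $\Gamma$, (3.2) gives $v_n\in\Gamma^\circ$; compare [8, Proposition 2.4]. Put $g_0=x_1-x_0$ and, for $0\le j<n$,

$$c_{nj}=1+\theta_{j+1}+\dots+\theta_{j+1}\cdots\theta_n\in[1,\bar t].$$

These numbers are nondecreasing in $n$. Solving the recursion (3.1) gives $w_n=b_n-L_n$, where

$$b_n=x_0+\sum_{j=0}^{n-1}c_{nj}g_j,\qquad L_n=\sum_{j=1}^{n-1}c_{nj}v_j .$$

Let $S_n=\sum_{j=1}^nv_j$ and $G_n=\|x_0\|+\bar t\sum_{j=0}^{n-1}\|g_j\|$. Both $\|b_n\|$ and $\sum_{j=1}^{n-1}\|b_{j+1}-b_j\|$ are at most $G_n$.

The $v_j$ have nonnegative inner products. Hence $\|S_n\|$ is nondecreasing, $\|L_n\|\le\bar t\|S_n\|$, and $\langle v_n,L_n\rangle\ge\langle v_n,S_{n-1}\rangle$. Thus

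$$0\le h_n(0)\le2\langle v_n,b_n\rangle-\|S_n\|^2+\|S_{n-1}\|^2 .$$

Summation by parts gives $\|S_n\|^2\le4G_n\|S_n\|$. So $\|S_n\|\le4G_n$ and $\|w_n\|\le(1+4\bar t)G_n$. Consequently,

$$G_{n+1}\le\big(1+\bar t(1+4\bar t)\delta_n\big)G_n+\bar t\|r_n\| .$$

By Lemma 2.4, $\{G_n\}$ is bounded. Therefore $\sum_n\|g_n\|<\infty$, $\{b_n\}$ converges, and $\{S_n\}$ and $\{L_n\}$ are bounded.

For $n>m$, both $L_m$ and $L_n-L_m$ lie in $\Gamma^\circ$, so $\|L_n-L_m\|^2\le\|L_n\|^2-\|L_m\|^2$. Hence $\{L_n\}$ converges, and $w_n$ tends to some point $z$. Also $\|v_n\|^2\le\|S_n\|^2-\|S_{n-1}\|^2\to0$. It follows that $x_n\to z$ and $h_n(0)\to0$. Lemma 3.1 gives $z\in\Gamma$. □

**Remark 3.9.**

(1) Under Theorems 3.3, 3.4 and 3.8, the further conclusion $z=\lim_nP_\Gamma x_n$ of [16, Theorem 3.3] follows from strong convergence. In Proposition 3.5, even $\{P_\Gamma x_n\}$ fails to converge weakly.

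(2) The counterexamples need a lower bound on $\beta$, since for constant parameters satisfying the inequality quoted in Section 1, (3.6) converges weakly over every $\Gamma$. We do not claim that (3.7) is the best such bound.

## 4. Application

Let $D_1,D_2:H\to H$ be $d_1$- and $d_2$-inverse strongly monotone, respectively. Let $\lambda_i\in(0,2d_i)$ and $b\in[0,1]$. Kangtunyakarn's system [14] asks for $(x^*,z^*)\in C\times C$ such that, for all $x\in C$,

$$\begin{cases}
\langle x^*-(I-\lambda_1D_1)(bx^*+(1-b)z^*),\,x-x^*\rangle\ge0,\\
\langle z^*-(I-\lambda_2D_2)x^*,\,x-z^*\rangle\ge0 .
\end{cases} \tag{4.1}$$

Put $J=P_C(I-\lambda_2D_2)$ and $\widehat G=P_C(I-\lambda_1D_1)(bI+(1-b)J)$. Both mappings are nonexpansive. The solutions of (4.1) are the pairs $(x^*,Jx^*)$ with $x^*\in F(\widehat G)$; see [14].

**Algorithm 2.** Choose $\theta\in(0,1)$ and tolerances $\bar\varepsilon_n>0$. Run Algorithm 1 with $T=\widehat G$ and

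$$\theta_n=\min\Big\{\theta,\ \frac{\bar\varepsilon_n}{\|x_n-x_{n-1}\|}\Big\}, \tag{4.2}$$

where $\theta_n=\theta$ if $x_n=x_{n-1}$.

**Theorem 4.1.** *Let $\Omega=\bigcap_iVI(C,A_i)\cap F(\widehat G)$ be nonempty, and assume (i), (iii) and (iv). Suppose that one of the following holds:*

(1) *$\Omega$ is an affine subspace of finite codimension and $\bar\varepsilon_n\to0$;*

(2) *$\Omega$ contains a ball of radius $R$ and $\limsup_n\bar\varepsilon_n<2R(1-\theta)/(1+\theta)$.*

*Then $(x_n,Jx_n)$ converges strongly to a solution $(x^*,z^*)$ of (4.1) with $x^*\in\Omega$.*

*Proof.* Rule (4.2) gives $\theta_n\le\theta$ and $\varepsilon_n\le\bar\varepsilon_n$. Apply Theorem 3.4 or Theorem 3.3, and use the continuity of $J$. □

Case (1) includes every finite-dimensional problem for which $\Omega$ is a single point. The tolerances may then tend to zero as slowly as desired. In case (2), a sufficiently small constant tolerance is allowed.

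## 5. Examples

**Example 5.1** (The constant in (3.5) is optimal). Identify $\mathbb R^2$ with $\mathbb C$ and let $\Gamma=R\mathbb B$. Fix $\varepsilon>2R(1-\theta)/(1+\theta)$, and choose $\varphi\in(0,\pi)$ so small that $(1+\theta)\varepsilon>2R|e^{i\varphi}-\theta|$. Put

$$\theta_n=\theta,\qquad x_n=\frac{\varepsilon\,e^{in\varphi}}{\theta|1-e^{i\varphi}|}.$$

Then $\theta|x_n-x_{n-1}|=\varepsilon$, and $x_{n+1}=\xi w_n$ for a constant $\xi\in\mathbb C$. Moreover,

$$|w_n|^2-|x_{n+1}|^2=\frac{(1+\theta)\varepsilon^2}{\theta}>\frac{2R\varepsilon|e^{i\varphi}-\theta|}{\theta}=2R\,|w_n-x_{n+1}| .$$

Hence $|\xi|<1$, and $|\xi w-p|<|w-p|$ whenever $|w|=|w_1|$ and $p\in\Gamma$.

By compactness, there are $\beta\in(0,1)$ and $\varsigma>0$ such that $\xi'=1-(1-\xi)/\beta$ satisfies $|\xi'|<1$ and $|\xi'w-p|\le|w-p|-\varsigma$ for these $w$ and $p$. Define $Tw=\xi'w$ on the circle $|w|=|w_1|$, and $T=P_\Gamma$ on $(R+\varsigma)\mathbb B$. This mapping is nonexpansive, so we may extend it by Lemma 2.3. Convexity of $F(T)$ gives $F(T)=\Gamma$.

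Thus $\{x_n\}$ is a nonconvergent run (3.6) over $\Gamma$ whose inertial term has constant norm $\varepsilon$.

**Example 5.2** (The bound $\theta<1$ is needed). Let $H=\mathbb R$, $T=I$ and $\theta_n=n/(n+1)$, and take $x_0=0$, $x_1=1$. Then (3.6) gives $x_n=1+\frac12+\dots+\frac1n$. Conditions (i)–(iv) hold and $\Gamma=\mathbb R$, but the sequence diverges.

**Example 5.3** (Low dimensions). On the real line, every run satisfying (ii) converges. In $\mathbb R^2$, the same holds when $\Gamma$ is a point, a line, or a set with an interior point. It fails for every nondegenerate segment and every half-line. This contrasts with [8, Theorem 2.8], by which an asymptotically regular Fejér monotone sequence in finite dimensions converges whenever the target set has codimension one.

**Example 5.4** (Empty interior in $\ell^2$). The positive cone $\ell^2_+$ has empty interior and is not affine, yet every run over it converges strongly by Theorem 3.8.

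Its bounded part $K=\ell^2_+\cap\mathbb B$ satisfies the hypothesis of Proposition 3.6 with the standard basis. Hence there are unbounded runs over $K$ that satisfy (ii). Taking the product with the identity of $\mathbb R$ gives such runs over $\mathbb R\times K$ as well.

Both $\ell^2_+$ and $\mathbb R\times K$ are unbounded and have empty interior and dense affine hull. So both outcomes occur outside the hypothesis of Theorem 3.7.

## 6. Conclusion

When the inertial parameters stay below a constant smaller than one, the adequacy of the vanishing condition in [16] depends on the solution set. Among sets that are bounded, have an interior point, or lie in a closed hyperplane, the condition guarantees convergence exactly for the sets with an interior point and the affine subspaces of finite codimension. In those cases it gives strong convergence with no summability assumption on the inertial term. The classification of unbounded sets with empty interior and dense affine hull remains open.
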